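\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\NR}{N_{\mathbb R}}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eqd}{\stackrel{\rm d}{=}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Stochastic monotonicity of the number of real eigenvalues]{Stochastic monotonicity of the number of real eigenvalues for products of {G{\SMALL in}OE} and truncated orthogonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Lakshminarayan conjectured that the probability that a product of independent real Gaussian matrices has only real eigenvalues increases with the number of factors. We prove that in fact the whole distribution of the number of real eigenvalues increases, in the sense of stochastic order, for every matrix size $N\ge2$. More generally, let $X$ be any invertible random matrix which is isotropic, meaning invariant under left and right orthogonal transformations. Multiplying $X$ by an independent real Ginibre matrix, truncated orthogonal matrix, or the inverse of either, strictly increases every non-trivial tail probability of its number of real eigenvalues. The proof expresses these probabilities as sums over matchings of the Gram--Schmidt lengths, and exhibits a cancellation which occurs when the lengths are changed one at a time. For the probability that all eigenvalues are real, monotonicity is proved for an arbitrary isotropic factor.
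\end{abstract}

\maketitle

\section{Introduction}

The number $\NR(X)$ of real eigenvalues of a real $N\times N$ random matrix $X$ is a random variable with the same parity as $N$. For a matrix $G$ of independent standard Gaussians, which is to say a member of the Ginibre orthogonal ensemble (GinOE), one knows from \cite{EKS94,Ed97} that
\begin{equation}\label{1.1}
\E\,\NR(G)\mathop{\sim}\limits_{N\to\infty}\sqrt{2N/\pi},\qquad \Pr(\NR(G)=N)=2^{-N(N-1)/4}.
\end{equation}
Thus real eigenvalues are a small minority, and an entirely real spectrum is very unlikely.

Matrix multiplication changes this. Let $P_m=G_1\cdots G_m$ be a product of independent GinOE matrices. Prompted by a question on quantum entanglement, Lakshminarayan \cite{La13} simulated $\Pr(\NR(P_m)=N)$, and was led to conjecture that it increases with $m$ and tends to $1$; see also \cite{HJL15} and \cite[\S6.1]{Re16}. The limit was established by Forrester \cite{Fo14}. There is by now a detailed asymptotic theory. For fixed $m$ the mean in (\ref{1.1}) is multiplied by $\sqrt m$ \cite{Si17} and the fluctuations are Gaussian \cite{FS21}, while for $m$ proportional to $N$ a positive fraction of the eigenvalues are real on average \cite{AB24}. Parallel results for products of truncated orthogonal matrices are given in \cite{FK18,FIK20,LMS22}.

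All of this suggests a principle valid at finite $N$ and $m$, namely that each further factor makes the spectrum more real. The results just cited do not compare $m$ with $m+1$. Our purpose is to prove such a comparison, for the full distribution of $\NR$, and with nothing assumed of the matrix being multiplied beyond invertibility and invariance.

Throughout, $N\ge2$. A real $N\times N$ random matrix $X$ is called \emph{isotropic} if it is almost surely invertible and $O_1XO_2\eqd X$ for all fixed $O_1,O_2\in O(N)$. Equivalently $X\eqd O_1\Sigma O_2$, where $O_1,O_2$ are Haar distributed, $\Sigma$ is a positive diagonal matrix with an arbitrary distribution, and the three are independent. Products of independent isotropic matrices are isotropic.

The standard examples form a two parameter family. For $L=1,2,\dots$ let $Y_{L,0}$ be the top left $N\times N$ block of a Haar distributed matrix from $O(N+L)$, and let $Y_{\infty,0}$ be a GinOE matrix. For $\alpha>-1$, the induced ensemble $Y_{L,\alpha}$ is obtained by weighting the law of $Y_{L,0}$ by $|\det Y|^\alpha$ and normalising. Integer values of $\alpha$ arise from products of rectangular matrices \cite{IK14}. We refer to the matrices $Y_{L,\alpha}$ and their inverses as \emph{classical}.

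\begin{theorem}\label{T1}
Let $X$ be any isotropic matrix, and let $Y$ be a classical matrix independent of $X$. For every $n$ of the same parity as $N$ with $2\le n\le N$,
\begin{equation}\label{1.2}
\Pr(\NR(XY)\ge n)>\Pr(\NR(X)\ge n).
\end{equation}
Moreover $\Pr(\NR(XY_{L,\alpha})\ge n)$ is strictly increasing in $L\in\{1,2,\dots,\infty\}$ and strictly decreasing in $\alpha>-1$.
\end{theorem}

In particular, for all such $n$,
\[
\Pr(\NR(P_1)\ge n)<\Pr(\NR(P_2)\ge n)<\Pr(\NR(P_3)\ge n)<\cdots .
\]
The case $n=N$ is the monotonicity conjectured by Lakshminarayan. The same chain of inequalities holds for truncated orthogonal matrices, and for any sequence of independent classical factors.

For $n=N$ the added factor can be arbitrary too. Call an isotropic matrix \emph{non-degenerate} if it is not almost surely a scalar multiple of an orthogonal matrix.

\begin{theorem}\label{T2}
Let $X,Y$ be independent isotropic matrices.
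\begin{enumerate}
\item[(i)] We have $\Pr(\NR(XY)=N)\ge\Pr(\NR(X)=N)$, with strict inequality if $Y$ is non-degenerate.
\item[(ii)] If $Y_1,Y_2,\dots$ are independent copies of a non-degenerate $Y$, then the probability $\Pr(\NR(Y_1\cdots Y_m)=N)$ is strictly increasing in $m$, and tends to $1$ exponentially fast.
\item[(iii)] If $N\le4$, then $\Pr(\NR(XY)\ge n)\ge\Pr(\NR(X)\ge n)$ for all $n$.
\end{enumerate}
\end{theorem}

The convergence to $1$ in (ii) was obtained by N.~K.~Reddy \cite{Re19} under a logarithmic moment condition. No moments are needed here. We do not know whether (iii) holds for $N\ge5$ with $Y$ a general isotropic matrix, a point we return to in Section \ref{S6}.

\section{Earlier exact results for products and methodology}\label{S2}

For products of GinOE or truncated orthogonal matrices the eigenvalues form a Pfaffian point process \cite{IK14}. The generating function of $\NR$ is then a determinant whose entries are Meijer $G$-functions \cite{FI16,FIK20}. In the case of a single GinOE or elliptic GinOE matrix the determinant involves a real symmetric matrix, and Forrester \cite{Fo23} used this to locate the zeros and deduce a local central limit theorem. It is pointed out in \cite{Fo23} that for products the matrix is no longer symmetric. So there is no evident quadratic form by which to compare $m$ with $m+1$. Moreover, a general isotropic $X$ is not covered by these formulas at all.

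We work instead with variables in which multiplication is simple. An invertible matrix has a unique factorisation $X=QR$, with $Q$ orthogonal and $R$ \emph{lower} triangular with positive diagonal. Its \emph{Gram--Schmidt lengths} are
\[
r(X)=(r_1,\dots,r_N):=(R_{11},\dots,R_{NN}).
\]
Thus $r_a$ is the distance of column $a$ from the span of the later columns, and depends continuously on $X$. Products of vectors will always be taken coordinatewise. For $X,Y$ independent and isotropic,
\begin{equation}\label{2.1}
r(XY)\eqd r(X)\,r(Y).
\end{equation}
Indeed, if $Y=QR$ then $r(XY)=r(XQ)r(Y)$, and $XQ$ has the law of $X$ and is independent of $Y$. This observation is familiar from the computation of Lyapunov exponents \cite{Ne86}.

The only feature of the classical ensembles that we need is the infinite divisibility of $\log r$, in the following form. Write
\[
[y]=1+y+\dots+y^{N-1}.
\]
Call a measure $\nu$ on $(0,\infty)\setminus\{1\}$ \emph{admissible} if $\int\min(1,(\log y)^2)\,[y]\,\nu(dy)<\infty$. By the L\'evy--Khintchine formula there is then a random vector $Z^\nu\in(0,\infty)^N$, with independent coordinates, such that for real $t$
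\begin{equation}\label{2.2}
\E\,(Z_a^\nu)^{\ii t}=\exp\int\Big(y^{a-1}(y^{\ii t}-1)-\ii t\,\mathbf 1_{|\log y|\le1}\log y\Big)\nu(dy).
\end{equation}
Note that $Z^{\nu+\nu'}\eqd Z^\nu Z^{\nu'}$, with independent factors.

\begin{proposition}\label{P2}
We have $r(Y_{L,\alpha})\eqd cZ^{\nu_{L,\alpha}}$, where $c>0$ is a constant and, with $y^\infty:=0$,
\begin{equation}\label{2.3}
\nu_{L,\alpha}(dy)=\frac{y^\alpha(1-y^L)}{(1-y^2)\,|\log y|}\,\mathbf 1_{0<y<1}\,dy .
\end{equation}
Also $r(Y_{L,\alpha}^{-1})\eqd c'Z^{\tilde\nu}$ for a constant $c'>0$, where $\tilde\nu$ is admissible and has a positive density on $(1,\infty)$.
\end{proposition}

\begin{proof}
For GinOE the $r_a$ are independent, with $r_a\eqd\chi_a$. Now factorise an $(N+L)\times N$ standard Gaussian matrix as $VR$, where $V$ has orthonormal columns and $R$ is lower triangular with positive diagonal. Then $V$ is uniformly distributed and independent of $R$, and the $R_{aa}\eqd\chi_{a+L}$ are independent. The first $N$ rows show that $Y_{L,0}R$ is a GinOE matrix. Dividing the characteristic functions of the logarithms of the lengths, we see that the $r_a(Y_{L,0})^2$ are independent with distribution ${\rm Beta}(a/2,L/2)$. In both cases, weighting by $|\det Y|^\alpha=\prod_a r_a^\alpha$ preserves independence and replaces $a$ by $a+\alpha$.

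Put $g_b(t)=\Gamma((b+\ii t)/2)/\Gamma(b/2)$. Then $\E\,r_a^{\ii t}$ equals $2^{\ii t/2}g_{a+\alpha}(t)$ for $L=\infty$, and $g_{a+\alpha}(t)/g_{a+\alpha+L}(t)$ for $L$ finite. Malmst\'en's integral for $\log\Gamma$ gives, for $b>0$,
\[
\log g_b(t)=\int_0^1\Big(y^{b-1}(y^{\ii t}-1)+\frac{\ii t}{2}\,y(1-y^2)\Big)\frac{dy}{(1-y^2)|\log y|}.
\]
Hence $\log\E\,r_a^{\ii t}$ agrees with the exponent in (\ref{2.2}), for $\nu=\nu_{L,\alpha}$, up to $\ii t$ times a real constant independent of $a$. This is the first claim.

For $Y$ isotropic, $Y^{-1}\eqd J(Y^{-1})^TJ$, where $J$ is the permutation matrix reversing the coordinates. The lengths of the latter matrix are $1/r_{N+1-a}(Y)$. Substituting in (\ref{2.2}) gives the second claim, with $\tilde\nu$ the image of $y^{N-1}\nu_{L,\alpha}(dy)$ under $y\mapsto1/y$.
\end{proof}

The strategy is now as follows. In Section \ref{S3} we write $\Pr(\NR(X)\ge n)$ as the expectation of an explicit function of $r(X)$, the same function for all isotropic $X$. By (\ref{2.1}) and Proposition \ref{P2}, a classical factor acts on $r(X)$ through a Poisson stream of jumps, each of which changes a single coordinate. In Section \ref{S4} we show that no such jump can decrease the expectation. The intermediate distributions need not belong to any random matrix, and it is for this reason that the argument is carried out on the lengths.

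\section{The distribution of $\NR$ in terms of the Gram--Schmidt lengths}\label{S3}

For complex matrices, relations between the eigenvalues and the lengths underlie the results of Kostlan \cite{Ko92}, Dedieu and Shub \cite{DS03}, and Kieburg and K\"osters \cite{KK16}. In the real case a real eigenvalue will correspond to one length, and a complex conjugate pair to two.

For $x\in(0,\infty)^N$ and $\pi\in S_N$ write $x^{\pi\delta}=\prod_a x_a^{\pi(a)-1}$, with $x^\delta$ corresponding to the identity. Set
\[
\Pi(x)=\sum_{\pi\in S_N}x^{\pi\delta},\qquad
\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)=\sum_{\pi\in S_N}\sgn(\pi)\lambda^{\pi\delta}.
\]
Call a random vector $r\in(0,\infty)^N$ \emph{balanced} if the measure
\[
A_r(dx):=x^{-\delta}\Pr(r\in dx)
\]
is invariant under permutations of the coordinates. If $r,r'$ are independent, then $A_{rr'}$ is the multiplicative convolution of $A_r$ and $A_{r'}$. So the balanced vectors are closed under independent products. They are also closed under mixtures, scalar multiples and convergence in distribution on $(0,\infty)^N$. For $r$ balanced and $F\ge0$ symmetric, symmetrising $x^\delta$ gives
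\begin{equation}\label{3.1}
\E\,\frac{F(r)}{\Pi(r)}=\frac1{N!}\int F\,dA_r .
\end{equation}

\subsection{Weights of matchings}
For $u,v>0$ and $0<\theta<\pi$ define
\begin{equation}\label{3.2}
\kappa(\theta;u,v)=\frac1\pi\,\frac{\sqrt{uv}\,(u+v)\sin\theta}{(u-v)^2+4uv\sin^2\theta}.
\end{equation}
The second denominator is at least $(u+v)^2\sin^2\theta$, so $0<\kappa\sin\theta\le1/(2\pi)$. For $u<v$, summing a geometric series shows
\begin{equation}\label{3.3}
\kappa(\theta;u,v)=\frac1\pi\sum_{d=1,3,5,\dots}(u/v)^{d/2}\sin d\theta .
\end{equation}

A \emph{matching} $M$ is a set of disjoint pairs in $\{1,\dots,N\}$. We write $|M|$ for the number of pairs and $U=U(M)$ for the set of unmatched indices. Given $x\in(0,\infty)^N$, signs $s\in\{\pm1\}^U$ and angles $\theta\in(0,\pi)^M$, form the configuration
\begin{equation}\label{3.4}
\lambda_l=s_lx_l\quad(l\in U),\qquad
\{\lambda_i,\lambda_j\}=\{\sqrt{x_ix_j}\,e^{\pm\ii\theta_e}\}\quad(e=\{i,j\}\in M).
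\end{equation}
Define
\[
\langle\,\cdot\,\rangle_M=2^{-|U|}\sum_s\int(\,\cdot\,)\prod_{e=\{i,j\}\in M}\kappa(\theta_e;x_i,x_j)\,d\theta_e,
\qquad W_M(x)=\big\langle|\Delta(\lambda)|\big\rangle_M,
\]
and
\begin{equation}\label{3.5}
F_k(x)=\sum_{|M|\le k}W_M(x),\qquad f_k(x)=\frac{F_k(x)}{\Pi(x)}.
\end{equation}
Since $|\Delta(\lambda)|$ contains the factor $2\sqrt{x_ix_j}\sin\theta_e$ for each pair, $W_M$ is continuous by dominated convergence. Thus $f_k$ is continuous and symmetric, and $f_k(cx)=f_k(x)$ for $c>0$.

On each region where the ordering of the $x_i$ is fixed, $W_M$ is a polynomial. We will need these polynomials outside their own regions. The symmetric polynomials in two variables have the basis
\[
S_{ab}(\lambda,\mu)=\frac{\lambda^a\mu^b-\lambda^b\mu^a}{\mu-\lambda},\qquad 0\le a<b .
\]
For $u,v>0$, in either order, define a linear functional on them by
\[
C_{u,v}[S_{ab}]=\begin{cases}u^bv^a,& b-a\text{ odd},\\ 0,& b-a\text{ even}.\end{cases}
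\]
For every symmetric polynomial $g$ we have
\begin{equation}\label{3.6}
C_{u,v}[g]=\int_0^\pi g\big(\sqrt{uv}\,e^{-\ii\theta},\sqrt{uv}\,e^{\ii\theta}\big)\,2\sqrt{uv}\,\sin\theta\;\kappa(\theta;u,v)\,d\theta\qquad(u\le v)
\end{equation}
and
\begin{equation}\label{3.7}
C_{v,u}[g]-C_{u,v}[g]=\tfrac12(v-u)\big(g(u,v)+g(-u,-v)\big).
\end{equation}
It suffices to check these for $g=S_{ab}$. The integrand in (\ref{3.6}) is then $2(uv)^{(a+b)/2}\sin((b-a)\theta)\,\kappa$, so (\ref{3.3}) applies; the case $u=v$ follows by continuity. For (\ref{3.7}), note that $S_{ab}$ is homogeneous of degree $a+b-1$, which is even exactly when $b-a$ is odd.

For $e=\{i,j\}$ put $p_e(z)=(z-\lambda_i)(z-\lambda_j)$, and let
\[
\Gamma_M(\lambda)=\prod_{e\in M}\prod_{l\in U}p_e(\lambda_l)\prod_{\{e,e'\}\subset M}\;\prod_{l\in e'}p_e(\lambda_l),
\]
where $\{e,e'\}$ runs over unordered pairs of distinct elements, the innermost product being symmetric in $e,e'$. The polynomial $\Gamma_M$ is symmetric in the two variables of each pair, and is non-negative on the configurations (\ref{3.4}). With $\Delta_U$ the Vandermonde product in the variables indexed by $U$,
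\begin{equation}\label{3.8}
\Delta(\lambda)=\pm\,\Delta_U(\lambda)\,\Gamma_M(\lambda)\prod_{\{i<j\}\in M}(\lambda_j-\lambda_i),
\end{equation}
where the sign depends only on $M$. For a reference point $\xi\in(0,\infty)^N$ with distinct coordinates, define
\begin{equation}\label{3.9}
W_M^\xi(x)=2^{-|U|}\sum_s\sgn\Delta_U(s\xi)\;\Delta_U(sx)\,
\Big[\prod_{\substack{\{i,j\}\in M\\ \xi_i<\xi_j}}C_{x_i,x_j}\;\Gamma_M\Big]_{\lambda_l=s_lx_l\ (l\in U)} .
\end{equation}
Here $C_{x_i,x_j}$ acts on the variables $(\lambda_i,\lambda_j)$. This depends on $\xi$ only through the ordering of its coordinates.

\begin{lemma}\label{L1}
The polynomial $W_M^\xi(x)$ is a linear combination of the monomials $x^{\pi\delta}$, $\pi\in S_N$. If $x$ is ordered in the same way as $\xi$, then $W_M^\xi(x)=W_M(x)$. Consequently $f_k$ is bounded.
\end{lemma}

\begin{proof}
By (\ref{3.8}) and the Laplace expansion of the Vandermonde determinant, $\Delta_U\Gamma_M$ is a linear combination of terms $\prod_{l\in U}\lambda_l^{a_l}\prod_{e\in M}S_{a_eb_e}$, in which the numbers $a_l,a_e,b_e$ together form a permutation of $0,\dots,N-1$. This gives the first statement. If $x$ is ordered like $\xi$, then $\sgn\Delta_U(s\xi)\,\Delta_U(sx)=|\Delta_U(sx)|$ and each functional in (\ref{3.9}) is given by (\ref{3.6}). The second statement now follows from (\ref{3.8}) and $\Gamma_M\ge0$. As there are finitely many orderings, $W_M$ is at most a constant multiple of $\Pi$.
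\end{proof}

\subsection{The formula for the tail probabilities}
We begin with $N=2$. Part (ii) below is in essence the relation between elliptic and hyperbolic orbital integrals which appears in Selberg's trace formula \cite{Se56}.

\begin{lemma}\label{L2}
Let $T=O_1\diag(\sigma_1,\sigma_2)O_2$, with $\sigma_1,\sigma_2>0$ fixed and $O_1,O_2$ independent and Haar distributed on $O(2)$. Put $\varrho=\sqrt{\sigma_1\sigma_2}$ and $(r_1,r_2)=r(T)$.
\begin{enumerate}
\item[(i)] The vector $r(T)$ is balanced.
\item[(ii)] The probability that $T$ has eigenvalues $\varrho e^{\pm\ii\theta}$ with $\theta$ in a given Borel subset of $(0,\pi)$ is the integral over that subset of
\[
\E\Big[\frac1{2r_2}\;2\varrho\sin\theta\;\kappa(\theta;r_1,r_2)\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling we may take $\sigma_{1,2}=e^{\pm t}$ with $t\ge0$. Then $r_1r_2=1$ and $w:=r_2^2\eqd\cosh2t+\sinh2t\cos\gamma$, where $\gamma$ is a uniform angle. For $t=0$, (i) is trivial. For $t>0$, the law of $w$ multiplied by $w^{-1/2}$ is
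\[
\frac{dw}{\pi w\sqrt{2\cosh2t-w-1/w}},\qquad e^{-2t}<w<e^{2t}.
\]
This is invariant under $w\mapsto1/w$, which is (i).

If $\det T<0$ the eigenvalues are real. Given $\det T>0$, an event of probability $1/2$, we have $\frac12{\rm Tr}\,T\eqd\cosh t\cos\gamma$. So the density sought in (ii) is
\begin{equation}\label{3.10}
\frac{\sin\theta}{2\pi\sqrt{\cosh^2t-\cos^2\theta}}.
\end{equation}
On the other hand, (\ref{3.2}) gives
\[
\frac{\kappa(\theta;r_1,r_2)}{r_2}=\frac1\pi\,\frac{(w+1)\sin\theta}{w^2-2w\cos2\theta+1}=\frac1\pi\,{\rm Im}\,\frac{e^{\ii\theta}}{w-e^{2\ii\theta}}.
\]
For $\zeta\notin(0,\infty)$ the average over $\gamma$ is elementary, $(\E\,(w-\zeta)^{-1})^2=(1-2\zeta\cosh2t+\zeta^2)^{-1}$. Taking $\zeta=e^{2\ii\theta}$ shows
\[
\E\,\frac{e^{\ii\theta}}{w-e^{2\ii\theta}}=\frac{\pm\ii}{2\sqrt{\cosh^2t-\cos^2\theta}}.
\]
The sign is $+$ because $\kappa>0$, and we recover (\ref{3.10}).
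\end{proof}

\begin{proposition}\label{P3}
For every isotropic $X$ the vector $r(X)$ is balanced, and for $0\le k\le N/2$
\begin{equation}\label{3.11}
\Pr(\NR(X)\ge N-2k)=\E\,f_k(r(X)).
\end{equation}
\end{proposition}

The first assertion is Harish-Chandra's Weyl group invariance of the Abel transform \cite{HC58}. It comes out of the same calculation as the second, which counts invariant flags as in \cite{DS03} by means of the real Schur Jacobian of \cite{Ed97}.

\begin{proof}
Suppose first that $X$ has a density $p$, which we may take to be invariant under left and right orthogonal transformations. Fix block sizes $n_1,\dots,n_l\in\{1,2\}$ summing to $N$, and let $H=\prod_jO(n_j)$. The block lower triangular matrices $T$ are those preserving a certain standard flag of subspaces, and $O(N)/H$ is the manifold of all flags of that type. Choose a representative $Q\in O(N)$ for each flag, smoothly off a null set, and consider the two maps
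\[
(Q,T)\mapsto QT,\qquad (Q,T)\mapsto QTQ^T .
\]
Under the first, each invertible matrix has exactly one preimage. Under the second, the preimages of a matrix correspond to the flags which it leaves invariant.

With $\Omega=Q^TdQ$, the differentials are $dT+\Omega T$ and $dT+\Omega T-T\Omega$, up to orthogonal factors. Their blocks above the diagonal depend on $\{\Omega_{ij}\}_{i<j}$ in a triangular way, with diagonal terms $\Omega_{ij}T_{jj}$ and $\Omega_{ij}T_{jj}-T_{ii}\Omega_{ij}$ respectively. With respect to the same invariant measure on flags, the two Jacobians are therefore
\[
J_0(T)=\prod_j|\det T_{jj}|^{n_1+\dots+n_{j-1}},\qquad
J_1(T)=\prod_{i<j}\;\prod_{\lambda\in{\rm spec}\,T_{ii}}\;\prod_{\mu\in{\rm spec}\,T_{jj}}|\mu-\lambda| .
\]
Define the random matrix $T$ by $X=QT$. Since $p(QT)=p(T)=p(QTQ^T)$, it has density $c\,p\,J_0$, where $c$ is the volume of the flag manifold. The area formula for the second map involves the same $c$, and so for any function $\Phi\ge0$ of the spectra of the diagonal blocks,
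\begin{equation}\label{3.12}
\E\sum_{\text{flags invariant under }X}\Phi=\E\Big[\Phi(T)\,\frac{J_1(T)}{J_0(T)}\Big].
\end{equation}
The density of $T$ is invariant under left and right multiplication by $H$. Hence, given all their singular values, the blocks $T_{jj}$ are independent and isotropic. Moreover $r(X)=r(T)$ is the concatenation of the vectors $r(T_{jj})$.

Take a single block of size two, occupying the positions $a,a+1$. It contributes $(r_ar_{a+1})^{a-1}r_{a+1}$ to $r^\delta$, and $r_ar_{a+1}$ is fixed by the conditioning. So Lemma \ref{L2}(i) shows that $A_{r(X)}$ is invariant under the transposition $(a\ a+1)$. As $a$ is arbitrary, $r(X)$ is balanced.

Next take $k$ blocks of size two, and let $M_0$ be the matching formed by their positions. Let $\Phi$ be the indicator that all of these blocks have non-real eigenvalues. The spectrum of $X$ is almost surely simple, so the left side of (\ref{3.12}) is $k!\,(N-2k)!\,\Pr(\NR(X)=N-2k)$. On the right side, condition on the singular values of the blocks. Those of size one are $\pm r_a$ with independent uniform signs, and Lemma \ref{L2}(ii) applies to each of the others. The factors $2\varrho\sin\theta$ complete $J_1$ to $|\Delta(\lambda)|$, and the factors $2r_2$ complete $J_0$ to $2^kr^\delta$. Thus
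\[
\Pr(\NR(X)=N-2k)=\frac1{2^kk!\,(N-2k)!}\int W_{M_0}\,dA_{r(X)}=\frac1{N!}\sum_{|M|=k}\int W_M\,dA_{r(X)} .
\]
The second equality uses the symmetry of $A_{r(X)}$ and the fact that there are $N!/(2^kk!(N-2k)!)$ matchings with $k$ pairs. Summing over the number of pairs and applying (\ref{3.1}) gives (\ref{3.11}).

Now let $X$ be any isotropic matrix. Its spectrum is still almost surely simple. Indeed, for $\Sigma$ positive diagonal, the discriminant of the characteristic polynomial of $O\Sigma$ is real analytic on each of the two components of $O(N)$. Each component contains a signed permutation matrix of an $N$-cycle, for which that polynomial is $z^N\pm\det\Sigma$. So the discriminant vanishes only on a Haar null set.

Take $O_1,O_2$ Haar distributed and $G$ from the GinOE, with $X,O_1,O_2,G$ independent. The matrices $XO_1(I+\varepsilon G)O_2$ are isotropic, have densities, and converge in distribution to $X$ as $\varepsilon\to0$. Both assertions pass to the limit, since $\NR$ is locally constant at matrices with simple spectrum, $r$ is continuous, and $f_k$ is bounded and continuous.
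\end{proof}

\section{Changing one length at a time and a proof of Theorem \ref{T1}}\label{S4}

Set $F_k^\xi=\sum_{|M|\le k}W_M^\xi$, the polynomial which agrees with $F_k$ near $\xi$. The heart of the proof is that $F_k^\xi$ stays below $F_k$ when one coordinate is moved, however far.

\begin{proposition}\label{P4}
Suppose that $\xi$ and $x$ each have distinct coordinates, and that $x_j=\xi_j$ for all $j\ne i$. Then
\begin{equation}\label{4.1}
F_k(x)-F_k^\xi(x)=2\sum_{|M|=k,\ i\in U(M)}\big\langle\,|\Delta(\lambda)|\,\mathbf 1_{|B|\ {\rm odd}}\,\big\rangle_M\ \ge\ 0,
\end{equation}
where $B$ is the set of $j\in U(M)\setminus\{i\}$ such that $s_j=s_i$ and $x_j$ lies between $\xi_i$ and $x_i$.
\end{proposition}

\begin{proof}
Write $d_M=W_M(x)-W_M^\xi(x)$. By Lemma \ref{L1}, $W_M(x)=W_M^x(x)$, so we are comparing two instances of (\ref{3.9}). Fix a matching $M$ with $i\in U=U(M)$. Each pair of $M$ is ordered in the same way by $x$ and by $\xi$, while $\sgn\Delta_U(s\xi)=(-1)^{|B|}\sgn\Delta_U(sx)$. Hence
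\begin{equation}\label{4.2}
d_M=2\big\langle|\Delta(\lambda)|\,\mathbf 1_{|B|\ {\rm odd}}\big\rangle_M .
\end{equation}

Now let $j\in U\setminus\{i\}$, and let $M_j$ be $M$ with the pair $\{i,j\}$ adjoined. Its unmatched set is $U_j=U\setminus\{i,j\}$. The orderings given by $x$ and $\xi$ agree on $U_j$ and on the pairs of $M$. If $x_j$ is not between $\xi_i$ and $x_i$ they agree on $\{i,j\}$ too, and $d_{M_j}=0$. Otherwise put $u=\min(x_i,x_j)$ and $v=\max(x_i,x_j)$. The only difference between $W^x_{M_j}(x)$ and $W^\xi_{M_j}(x)$ is then that the former applies $C_{u,v}$ to the new pair, and the latter applies $C_{v,u}$.

According to (\ref{3.7}), the functional $C_{u,v}-C_{v,u}$ sets $(\lambda_i,\lambda_j)=\pm(x_i,x_j)$, sums over the sign, and multiplies by $-\frac12|x_i-x_j|$. In other words it turns the new pair into two real points with $s_i=s_j$, producing a configuration (\ref{3.4}) for the matching $M$. On this configuration $\Gamma_{M_j}=\Gamma_M\prod_{l\in U_j}(\lambda_l-\lambda_i)(\lambda_l-\lambda_j)$, and so
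\[
|x_i-x_j|\;|\Delta_{U_j}(\lambda)|\;\Gamma_{M_j}(\lambda)=(-1)^{m_j}\,|\Delta_U(\lambda)|\;\Gamma_M(\lambda),
\]
where $m_j$ is the number of $l\in U_j$ with $\lambda_l$ between $\lambda_i$ and $\lambda_j$. Since $\frac12\,2^{-|U_j|}=2\cdot2^{-|U|}$, we obtain, for every $j\in U\setminus\{i\}$,
\[
d_{M_j}=-2\big\langle|\Delta(\lambda)|\,(-1)^{m_j}\,\mathbf 1_{j\in B}\big\rangle_M .
\]

The points $\lambda_j$ with $j\in B$ are precisely the real points of the configuration in the open interval with endpoints $\lambda_i$ and $s_i\xi_i$. Listed in order of distance from $\lambda_i$, they have $m_j=0,1,\dots,|B|-1$. Therefore $\sum_{j\in B}(-1)^{m_j}=\mathbf 1_{|B|\ {\rm odd}}$, and comparison with (\ref{4.2}) gives the cancellation
\begin{equation}\label{4.3}
d_M+\sum_{j\in U\setminus\{i\}}d_{M_j}=0 .
\end{equation}
Every matching in which $i$ is matched equals $M_j$ for exactly one choice of $M$ and $j$. So in $\sum_{|M|\le k}d_M$ all terms cancel by (\ref{4.3}), except those with $|M|=k$ and $i$ unmatched. These are given by (\ref{4.2}).
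\end{proof}

For $y>0$, $y\ne1$, let $Z_y$ be the random vector which has one coordinate equal to $y$ and the others equal to $1$, coordinate $a$ being chosen with probability $y^{a-1}/[y]$. The measure $A_{Z_y}$ gives the same mass $1/[y]$ to each of the $N$ possibilities, so $Z_y$ is balanced. Write $x^{(i)}$ for $x$ with $x_i$ replaced by $yx_i$, and put
\[
D_k(x,y)=\sum_{i=1}^NF_k(x^{(i)})-[y]\,F_k(x).
\]

\begin{lemma}\label{L3}
We have $D_k(x,y)\ge0$, and for $r$ balanced and independent of $Z_y$,
\begin{equation}\label{4.4}
\E f_k(rZ_y)-\E f_k(r)=\E\,\frac{D_k(r,y)}{[y]\,\Pi(r)}\ \ge\ 0 .
\end{equation}
Moreover $D_k(x,y)>0$ if $2k+2\le N$, the coordinates of $x$ are distinct, and $|\log y|>\log(\max_ax_a/\min_ax_a)$.
\end{lemma}

\begin{proof}
Each monomial $P(x)=x^{\pi\delta}$ satisfies $\sum_iP(x^{(i)})=[y]P(x)$. By Lemma \ref{L1}, so does each $F_k^\xi$. Suppose that $x$ and all the $x^{(i)}$ have distinct coordinates. Taking $\xi=x$ then gives
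\begin{equation}\label{4.5}
D_k(x,y)=\sum_{i=1}^N\big(F_k(x^{(i)})-F_k^x(x^{(i)})\big),
\end{equation}
and each term is non-negative by Proposition \ref{P4}. By continuity $D_k\ge0$ everywhere.

Under the conditions of the last statement (\ref{4.5}) applies. Let $x_i$ be the largest coordinate if $y<1$, and the smallest if $y>1$. Then all other coordinates lie between $x_i$ and $yx_i$. As $2k+2\le N$, some matching with $k$ pairs leaves $i$ and at least one other index unmatched, and the signs can be chosen so that $|B|=1$. Since $\Delta(\lambda)\ne0$ for almost all angles, the right side of (\ref{4.1}) is positive.

Finally, $rZ_y$ is balanced, so (\ref{3.1}) gives
\[
\E f_k(rZ_y)=\frac1{N!\,[y]}\int\sum_{i=1}^NF_k(x^{(i)})\,A_r(dx).
\]
Subtracting $\E f_k(r)$, which is finite, and using (\ref{3.1}) again yields (\ref{4.4}).
\end{proof}

\begin{proposition}\label{P5}
Let $\nu$ be admissible. Then $Z=Z^\nu$ is balanced. If $r$ is balanced and independent of $Z$, and $\phi\ge0$ is bounded and continuous on $(0,\infty)$, then
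\begin{equation}\label{4.6}
\E\big[\phi(Z_1\cdots Z_N)\,f_k(rZ)\big]\ \ge\ \E\,\phi(Z_1\cdots Z_N)\;\E f_k(r).
\end{equation}
If $2k+2\le N$, and $\nu$ has a positive density on $(0,1)$ or on $(1,\infty)$, then $\E f_k(rZ)>\E f_k(r)$.
\end{proposition}

\begin{proof}
The case $\nu=0$ is trivial. Suppose that $[y]\nu(dy)$ has finite positive total mass. Let $K$ be a Poisson variable with this mean, and let $y_1,y_2,\dots$ be independent with law proportional to $[y]\nu(dy)$. In the product $Z_{y_1}\cdots Z_{y_K}$, formed with independent choices of coordinates, the multipliers received by the different coordinates form independent Poisson processes. That of coordinate $a$ has intensity $y^{a-1}\nu(dy)$. Comparing with (\ref{2.2}),
\[
Z^\nu\eqd c\,Z_{y_1}\cdots Z_{y_K}
\]
for a constant $c>0$. In particular $Z^\nu$ is balanced. Condition on $K$ and $y_1,\dots,y_K$, which fixes the product $c^Ny_1\cdots y_K$ of the coordinates. Applying (\ref{4.4}) $K$ times, and recalling that $f_k$ is scale invariant, we obtain (\ref{4.6}).

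For general $\nu$, the restriction $\nu_\varepsilon$ of $\nu$ to $|\log y|>\varepsilon$ is of the type just treated. By (\ref{2.2}), $Z^{\nu_\varepsilon}\to Z^\nu$ in distribution as $\varepsilon\to0$. Hence $Z^\nu$ is balanced, and (\ref{4.6}) passes to the limit because $\phi$ and $f_k$ are bounded and continuous.

For strictness write $\nu=\nu_1+\nu_2$, where $\nu_1$ is carried by the interval in question, has a positive density there, and satisfies $\int[y]\,d\nu_1<\infty$. The vector $r'=rZ^{\nu_2}$ is balanced, and $\E f_k(r')\ge\E f_k(r)$. Let $K,y_1,y_2,\dots$ be as above for $\nu_1$, and put $e_l=\E f_k(r'Z_{y_1}\cdots Z_{y_l})$. This sequence is non-decreasing, and $\E f_k(rZ)=\E\,e_K$. So it suffices to show $e_{N+1}>e_N$.

With positive probability the first $N$ steps act on $N$ different coordinates. As the $y_l$ have a density, the coordinates of $x=r'Z_{y_1}\cdots Z_{y_N}$ are almost surely distinct on this event. Given such an $x$, there is positive probability that $|\log y_{N+1}|>\log(\max_ax_a/\min_ax_a)$. Then $D_k(x,y_{N+1})>0$ by Lemma \ref{L3}, and (\ref{4.4}) gives $e_{N+1}>e_N$.
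\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Write $n=N-2k$, so that $k\ge0$ and $2k+2\le N$. By Propositions \ref{P2} and \ref{P3}, together with (\ref{2.1}) and the scale invariance of $f_k$,
\[
\Pr(\NR(X)\ge n)=\E f_k(r(X)),\qquad \Pr(\NR(XY)\ge n)=\E f_k(r(X)Z^\nu),
\]
where $\nu$ has a positive density on $(0,1)$ or on $(1,\infty)$. Proposition \ref{P5} gives (\ref{1.2}).

Now suppose $L\le L'$ and $\alpha\ge\alpha'$, with at least one of these inequalities strict. By (\ref{2.3}), $\mu=\nu_{L',\alpha'}-\nu_{L,\alpha}$ is admissible and has a positive density on $(0,1)$. Applying Proposition \ref{P5} to $Z^\mu$ and the balanced vector $r(X)Z^{\nu_{L,\alpha}}$ gives the monotonicity in the parameters.
\end{proof}

The weight $\phi$ in (\ref{4.6}) allows us to treat also a factor which stretches a single random direction by a prescribed amount.

\begin{corollary}\label{C1}
Fix $\sigma>0$ and let $Y_\sigma=O_1\diag(\sigma,1,\dots,1)O_2$, with $O_1,O_2$ independent and Haar distributed. For $X$ isotropic and independent of $Y_\sigma$, we have $\Pr(\NR(XY_\sigma)\ge n)\ge\Pr(\NR(X)\ge n)$ for all $n$.
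\end{corollary}

\begin{proof}
The singular values of $Y_{1,0}$ are $1,\dots,1,\sigma$. Here $\sigma=\prod_ar_a(Y_{1,0})$ is the modulus of the corner entry of a Haar matrix from $O(N+1)$, and so has full support in $(0,1)$. Given $\sigma$, the matrix is distributed as $Y_\sigma$. The function $h(\sigma)=\E f_k(r(X)r(Y_\sigma))-\E f_k(r(X))$ is continuous, and (\ref{4.6}) says that $\E[\phi(\sigma)h(\sigma)]\ge0$ for all bounded continuous $\phi\ge0$. Hence $h\ge0$ on $(0,1]$. For $\sigma>1$ use $Y_{1,0}^{-1}$ instead.
\end{proof}

\section{General isotropic factors and a proof of Theorem \ref{T2}}\label{S5}

For $k=0$ only the empty matching contributes, and $F_0(x)=2^{-N}\sum_s|\Delta(sx)|$. This is a convex function of the monomials $x^{\pi\delta}$, so all coordinates may be moved at once. The ratios $r^{\pi\delta}/r^\delta$ are likelihood ratios for the permutations of a balanced vector $r$, and the use of convexity below is of the kind found in Blackwell's comparison of experiments \cite{Bl53}.

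For strict inequality we use Kostant's convexity theorem \cite{Ko73}. In the present setting it says that for $\Sigma=\diag(\sigma_1,\dots,\sigma_N)$ positive, the set $\{\log r(\Sigma O):O\in O(N)\}$ is the convex hull of the permutations of $(\log\sigma_1,\dots,\log\sigma_N)$. Two consequences follow by choosing $\Sigma$ in the support of the singular values.
\begin{enumerate}
\item[(a)] For any isotropic $X$, the support of $r(X)$ contains a point $(c,\dots,c)$.
\item[(b)] For $Y$ non-degenerate, the support of $\log r(Y)$ contains a non-empty relatively open subset of a hyperplane on which the sum of the coordinates is constant.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{T2}]
Write $A=A_{r(X)}$ and $A'=A_{r(Y)}$. As $A'$ is symmetric,
\begin{equation}\label{5.1}
\int y^{\pi\delta}\,A'(dy)=\int y^\delta\,A'(dy)=1\qquad(\pi\in S_N).
\end{equation}

(i) By (\ref{5.1}), $\int\Delta(sxy)\,A'(dy)=\Delta(sx)$. Hence every term of
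\[
\psi(x)=2^{-N}\sum_s\Big(\int|\Delta(sxy)|\,A'(dy)-|\Delta(sx)|\Big)
\]
is non-negative. From (\ref{2.1}), (\ref{3.1}) and (\ref{3.11}),
\[
\Pr(\NR(XY)=N)-\Pr(\NR(X)=N)=\frac1{N!}\int\psi\,dA\ \ge\ 0 .
\]
The function $\psi$ is continuous, by (\ref{5.1}) and dominated convergence. If $Y$ is non-degenerate, (b) shows $\int|\Delta|\,dA'>0$. The term $s=(1,\dots,1)$ then gives $\psi(c,\dots,c)>0$ for all $c>0$, and (a) shows $\int\psi\,dA>0$.

(ii) Strict monotonicity follows from (i). Put $S(x)=\sum_{\pi\ne{\rm id}}x^{\pi\delta}/x^\delta$. Then $F_0\ge x^\delta(1-S)$ and $\Pi=x^\delta(1+S)$, so
\[
1-f_0(x)\le\frac{2S}{1+S}\le\sqrt S\le\sum_{\pi\ne{\rm id}}\big(x^{\pi\delta}/x^\delta\big)^{1/2}.
\]
Using (\ref{2.1}), it follows that
\[
1-\Pr(\NR(Y_1\cdots Y_m)=N)\le\sum_{\pi\ne{\rm id}}\eta_\pi^m,\qquad
\eta_\pi=\E\Big[\big(r(Y)^{\pi\delta}/r(Y)^\delta\big)^{1/2}\Big].
\]
The ratio in $\eta_\pi$ has mean $1$ by (\ref{5.1}), and for $\pi\ne{\rm id}$ it is not almost surely constant, by (b). Hence $\eta_\pi<1$.

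(iii) In view of (i) and parity, it remains to show for $N=4$ that the probability of no real eigenvalues does not increase. For $X$ this probability is $\frac1{4!}\sum_{|M|=2}\int W_M\,dA$. Let $M=\{\{i,j\},\{i',j'\}\}$. The Laplace expansion reads
\[
\Gamma_M=\sum_{0\le a<b\le3}(-1)^{a+b+1}S_{ab}(\lambda_i,\lambda_j)\,S_{a'b'}(\lambda_{i'},\lambda_{j'}),
\]
where $\{a'<b'\}$ is the complement of $\{a,b\}$ in $\{0,1,2,3\}$. The terms with a minus sign are annihilated by the functionals $C_{u,v}$, and therefore
\begin{equation}\label{5.2}
W_M(x)=\sum_{b-a\ {\rm odd}}\min\big(x_i^ax_j^b,\,x_i^bx_j^a\big)\,\min\big(x_{i'}^{a'}x_{j'}^{b'},\,x_{i'}^{b'}x_{j'}^{a'}\big).
\end{equation}
Each term is the minimum of four monomials $x^{\pi\delta}$. The integral of a minimum is at most the minimum of the integrals, so (\ref{5.1}) gives $\int W_M(xy)\,A'(dy)\le W_M(x)$. Integrating against $A$ completes the proof.
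\end{proof}

\section{Numerical checks and discussion}\label{S6}

Proposition \ref{P3} can be tested against known exact values. Suppose that the lengths are almost surely distinct. For $N=2$ it reads $\Pr(\NR=2)=\Pr(r_1<r_2)$. This equals $1/\sqrt2$ for the GinOE, in agreement with (\ref{1.1}), and $24/35$ for $Y_{4,0}$, in agreement with \cite[Table 1]{FIK20}. For $N=4$, (\ref{5.2}) gives
\[
\Pr(\NR=0)=\Pr(r_1>r_2,\ r_3>r_4)+\Pr(r_1>r_4,\ r_2>r_3).
\]
With independent $r_a\eqd\chi_a$ the right side is
\[
\Big(1-\frac{\sqrt2}2\Big)\Big(1-\frac{7\sqrt2}{16}\Big)+\Big(1-\frac{5\sqrt2}8\Big)\frac{\sqrt2}4=\frac98-\frac{11\sqrt2}{16},
\]
which is the value found in \cite{Ed97}.

Table \ref{Tab1} illustrates Theorem \ref{T1} for $N=4$. The first four columns show the increase with the number of factors. The column $m=1$ and the last column show the increase from $L=4$ to $L=\infty$.

\begin{table}[ht]
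\centering
\begin{tabular}{c|cccc|c}
 & $m=0$ & $m=1$ & $m=2$ & $m=3$ & GinOE\\ \hline
$\Pr(\NR\ge2)$ & $0.5$ & $0.8091$ & $0.8872$ & $0.9250$ & $0.8473$\\
$\Pr(\NR=4)$ & $0$ & $0.0844$ & $0.1747$ & $0.2538$ & $0.1250$
\end{tabular}
\medskip
\caption{Tail probabilities for $N=4$ and a product of $m$ copies of $Y_{4,0}$, computed from \cite[Table 1]{FIK20}. The case $m=0$ is a Haar orthogonal matrix.}
\label{Tab1}
\end{table}

An inequality valid at finite $N$ transfers estimates from one ensemble to others. By (\ref{2.1}) and (\ref{3.11}), the law of $\NR$ for a product of independent isotropic matrices does not depend on the order of the factors. So if $P$ is any product of independent classical matrices, at least one of which is a GinOE matrix or its inverse, then $\NR(P)$ stochastically dominates $\NR(G)$. Forrester and Ipsen \cite{FI16} raise the question of the probability that a large product has no real eigenvalues. Combining the domination with the asymptotic formula of \cite{KPTTZ16} for a single matrix gives, as $N\to\infty$ through even values,
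\[
\Pr(\NR(P)=0)\le\Pr(\NR(G)=0)=\exp\Big(-\Big(\frac{\zeta(3/2)}{\sqrt{2\pi}}+o(1)\Big)\sqrt N\Big).
\]
This bound is uniform in the number and the parameters of the other factors. We do not claim that it is sharp.

Isotropy cannot be weakened to invariance under orthogonal conjugation. The elliptic GinOE studied in \cite{Fo23} has the latter invariance, and at $\tau=1$ it consists of symmetric matrices, whose spectrum is real. A product of two independent such matrices has non-real eigenvalues with positive probability, as one sees from a neighbourhood of matrices containing the blocks $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By continuity, for fixed $N$ and $\tau$ close enough to $1$, a second factor lowers the probability of an entirely real spectrum.

There remains the question of whether $\NR(XY)$ stochastically dominates $\NR(X)$ for all independent isotropic $X$ and $Y$. It does so when $Y$ is a product of independent classical matrices and matrices $Y_\sigma$, and for all $Y$ when $N\le4$. The convexity argument of Section \ref{S5} does not extend as it stands. For $N=6$ and $\xi_4<\xi_1<\xi_5<\xi_2<\xi_6<\xi_3$, the only perfect matching contributing to the coefficient of $x^\delta$ in $\sum_{|M|=3}W_M^\xi$ is $\{\{1,4\},\{2,5\},\{3,6\}\}$, and it contributes $-1$. This polynomial is thus negative for $x_1\ll\dots\ll x_6$, and cannot lie above $\sum_{|M|=3}W_M$ everywhere. The restriction to one coordinate at a time is therefore an essential part of the present proof.

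\end{document}
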